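\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}

\title{Credit-Based Congestion Pricing: Hardness of Budget Design\\
and Conditional Optimality of Dense Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Credit-based congestion pricing (CBCP) gives low-income users a budget of credits for a tolled express lane. Jalota, Lazarus, Bayen, and Pavone design such schemes by dense sampling, i.e., by trying every point of a grid, and ask whether the monotonicity of equilibrium flows can shorten this search. We answer the question for the objective of average travel time, with tolls in a bounded positive range, on any fixed highway with affine travel times whose untolled equilibrium uses both lanes and overuses the express lane. When eligible users' values of time (VoTs) may vary over time, dense sampling over $k$ parameters finds an $\eps$-optimal scheme in time $\eps^{-k}$, up to polynomial factors in the input size and $\log(1/\eps)$. We show that, for every $k$, no algorithm has a smaller exponent unless the Strong Exponential Time Hypothesis fails. This holds even if the toll is fixed and flat, the parameters are the budgets of $k$ income tiers, and no eligible user's VoT varies by more than one percent. In particular, choosing a single budget optimally is NP-hard, although every express lane flow is unique, efficiently computable, and monotone in that budget. In contrast, with time-invariant eligible VoTs, the same budget problem has a closed-form solution.
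\end{abstract}

\section{Introduction}

Tolled express lanes offer faster trips to those who can pay for them. Credit-based congestion pricing (CBCP) widens access by giving eligible, low-income users credits to spend on tolls over a number of days. A planner must then decide how much credit to give. Too little leaves the express lane underused, while too much removes its advantage.

Jalota et al.~\cite{JLBP} model this decision as a bi-level program and solve it by \emph{dense sampling}: they compute the equilibrium at every point of a grid of tolls and budgets and keep the best one. They also show that express lane flows are monotone in the budget. Their conclusion proposes using such comparative statics, together with the form of the objective, to avoid most of the grid. It further proposes extending their computations to eligible users whose values of time (VoTs) vary across days, and letting the budget depend on the income tier.

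A faster search looks plausible, since there are few parameters, the flows are monotone, and travel time is convex in the flows. We show that these properties remove the need to search for a budget when eligible VoTs are constant over time. Once those VoTs vary, however slightly, they give no polynomial savings over the grid in the worst case, under a standard complexity assumption.

\subsection{Our Contributions}

We minimize average travel time on a fixed highway with affine travel times whose express lane is overused without tolls. Tolls lie in a bounded positive range, and each free parameter is confined to a given interval.

We first give dense sampling a quantitative guarantee for time-varying VoTs. With $k$ free parameters, $O(\eps^{-k})$ equilibrium computations suffice for additive error $\eps$, and each takes polynomial time (Theorem~\ref{thm:upper}).

Our main result is a matching lower bound (Theorem~\ref{thm:lower}). Under the Strong Exponential Time Hypothesis (SETH), no algorithm improves the exponent $k$, even with full knowledge of the instance. The bound holds for $k$ tier budgets under a fixed flat toll, with eligible VoTs arbitrarily close to constant. With a single tier, it holds for the choice of a flat toll ($k=1$), and for the joint choice of the budget and a toll common to all days but one ($k=2$). Each of these problems is NP-hard.

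Finally, time variation is necessary for the budget result. If eligible VoTs are time-invariant, the toll is fixed and flat, and the tiers share a budget interval, then one explicit budget is optimal for all tiers (Proposition~\ref{prop:invariant}).

\paragraph{Organization:} Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:upper} gives the upper bounds and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conc} lists the remaining questions. Deferred proofs are in Appendix~\ref{apdx}.

\section{Related Literature}\label{sec:lit}

The model and the dense sampling method are due to~\cite{JLBP}. That paper computes equilibria and justifies dense sampling for time-invariant eligible VoTs, using continuity without a rate. Subsequent work compares credits with discounts~\cite{CJP} and designs high-occupancy toll lanes by enumeration~\cite{ZYW}.

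The closest hardness results concern problems with one parameter. Zadeh~\cite{Zadeh} constructed networks whose minimum-cost flows change exponentially often as demand grows. Disser and Skutella~\cite{DS} used related counting networks to show that deciding whether a parametric flow ever uses a given arc is NP-hard, and Klimm and Warode~\cite{KW} drew consequences for parametric Wardrop equilibria. Sugishita and Carvalho~\cite{SC} proved that bi-level linear programming and bi-level pricing are NP-hard with one upper-level variable, by reading a truth assignment from its digits. The result for linear programs was obtained independently in~\cite{KP}.

We borrow the crossing pattern of these counting networks and the idea of reading an assignment from one number. However, the earlier reductions are free to choose the network or the lower-level program, and they do not determine a running-time exponent. Here the two-edge network and the objective are fixed, and the reduction may choose only the horizon and the users. A tight exponent also requires that each Boolean variable consume just one bit of precision. We know of no earlier lower bound that matches the exponent of grid search for a congestion pricing problem.

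Two further tools have known origins. Our convex program is written in terms of spending, as is Shmyrev's program for Fisher markets~\cite{Shmyrev}, and a related logarithmic potential appears in routing with player-specific costs~\cite{GMT}. We also use the expansion of a parabola into tent maps, familiar from Yarotsky's work on neural networks~\cite{Yarotsky}.

\section{Model}\label{sec:model}

This section recalls the model of~\cite{JLBP}, with general demands and group-specific budgets, and defines the design problem.

\subsection{Preliminaries}

One unit of users travels in each of $T$ periods. The express lane and the general purpose lanes have travel times $l_e(x)=\alpha_e+\beta_e x$ for $e=1,2$, respectively. The coefficients are nonnegative rationals with $b=\beta_1+\beta_2>0$. At express lane flow $x$, the time saved by that lane and the total travel time are
\[
l_2(1-x)-l_1(x)=b(\bar x-x),\qquad
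C(x)=x\,l_1(x)+(1-x)\,l_2(1-x)=C(\hat x)+b(x-\hat x)^2,
\]
where $\bar x=(\alpha_2-\alpha_1+\beta_2)/b$ and $\hat x=(\alpha_2-\alpha_1+2\beta_2)/(2b)$. Throughout, we fix a highway with
\begin{equation}\label{eq:highway}
0<\hat x<\bar x\le 1,\qquad\text{and write}\qquad \sigma=\bar x-\hat x .
\end{equation}
Thus the untolled flow $\bar x$ exceeds the optimal flow $\hat x$. One example is $l_1(x)=2x$, $l_2(x)=1+x$.

Users form finitely many groups $g$, each eligible or ineligible, with masses $d_g$ summing to one and VoTs $v_{t,g}>0$. If a fraction $y_{t,g}\in[0,1]$ of group $g$ takes the express lane in period $t$, its flow is $x_t=\sum_g d_gy_{t,g}$. We call $s_t=\bar x-x_t$ the \emph{slack} of period $t$.

\subsection{CBCP Schemes and Equilibria}

A scheme consists of tolls $\tau\in[1,4]^T$ and a budget $B_g\in[0,4T]$ for each eligible group. The toll is \emph{flat} if it is the same in all periods. A \emph{tier} is a set of eligible groups that must receive equal budgets.

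\begin{definition}[CBCP Equilibrium]
A profile $y$ is an equilibrium if, taking the slacks as given, each ineligible group maximizes $\sum_t(bv_{t,g}s_t-\tau_t)y_{t,g}$, and each eligible group maximizes $\sum_t v_{t,g}s_ty_{t,g}$ subject to $\sum_t\tau_ty_{t,g}\le B_g$.
\end{definition}

As in~\cite[Theorem 1]{JLBP}, equilibria exist because they are the solutions of a variational inequality with a continuous map on a compact convex set. Equilibrium slacks are nonnegative, since nobody takes a slower express lane and $\bar x>0$. Hence $\pi_t=s_t/\tau_t$ lies in $[0,1]$. Moving credit between two periods shows that an eligible group obeys the bang-per-buck rule of~\cite[Lemma 1]{JLBP}:
\begin{equation}\label{eq:bpb}
y_{t,g}>0\ \text{ and }\ y_{u,g}<1\quad\Longrightarrow\quad v_{t,g}\pi_t\ge v_{u,g}\pi_u .
\end{equation}
It also exhausts its budget whenever some period has $y_{t,g}<1$ and $s_t>0$.

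\subsection{The Design Problem}

\begin{definition}[Design with $k$ Parameters]
An instance consists of a horizon, a population, and $k$ parameters, each ranging over a given interval. Every toll $\tau_t$ and every per-period budget $B_g/T$ is declared to equal either a given constant or one of the parameters. The planner minimizes the equilibrium average travel time $f=\frac1T\sum_t C(x_t)$. A scheme is $\eps$-optimal if its value is within $\eps$ of the minimum.
\end{definition}

All data are rational, $N$ is their encoding length, and $0<\eps\le1/2$. We treat $k$ as a constant. Lemma~\ref{lem:compare} below shows that $f$ is well defined.

\section{Upper Bounds for CBCP Scheme Design}\label{sec:upper}

In this section, we bound the cost of dense sampling for general VoTs (Section~\ref{sub:dense}) and solve the budget problem directly for time-invariant VoTs (Section~\ref{sub:invariant}).

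\subsection{A Guarantee for Dense Sampling}\label{sub:dense}

We begin with a quantitative form of the uniqueness, budget monotonicity, and continuity results in~\cite[Lemmas 4, 6, and 7]{JLBP}.

\begin{lemma}[Comparison of Equilibria]\label{lem:compare}
Consider equilibria under schemes $(\tau,B)$ and $(\tau',B')$ for two populations that agree except on users of mass at most $D$. Then
\[
\sum_t(\tau'_t)^2(\pi'_t-\pi_t)^+\le\sum_g d_g(B_g-B'_g)^++10\|\tau-\tau'\|_1+4TD,
\]
where the sum on the right is over the common eligible users. In particular, for a fixed population and fixed tolls, the flows $x_t$ are unique and nondecreasing in every budget.
\end{lemma}

The next lemma allows us to evaluate a scheme when VoTs vary over time.

\begin{lemma}[Computation and Stability of Flows]\label{lem:compute}
The equilibrium flows can be computed to within $\eps$ in time $\poly(N,\log(1/\eps))$. Multiplying each VoT by a factor in $[e^{-\zeta},e^{\zeta}]$ changes them by at most $4\sqrt{T\zeta}$ in Euclidean norm.
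\end{lemma}

The two lemmas are proved in Appendices~\ref{pf:compare} and~\ref{pf:compute}. They give the following guarantee.

\begin{theorem}[Running Time of Dense Sampling]\label{thm:upper}
With $k$ parameters, dense sampling finds an $\eps$-optimal scheme in time $\eps^{-k}\poly(N,\log(1/\eps))$.
\end{theorem}

\begin{proof}
Suppose no parameter changes by more than $\xi$. Applying Lemma~\ref{lem:compare} in both directions gives $\|\pi-\pi'\|_1=O(T\xi)$. Since $x_t=\bar x-\tau_t\pi_t$, we get $\|x-x'\|_1=O(T\xi)$ and so $|f-f'|=O(\xi)$. It therefore suffices to evaluate $f$ to within $\eps/4$, using Lemma~\ref{lem:compute}, on a grid whose step is a small multiple of $\eps$.
\end{proof}

\subsection{Optimal Budgets under Time-Invariant Values of Time}\label{sub:invariant}

When eligible VoTs are constant over time, comparative statics make the search over budgets unnecessary.

\begin{proposition}[Closed Form for the Optimal Budget]\label{prop:invariant}
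Fix a flat toll $\tau$. Suppose that eligible users have total mass $E>0$ and time-invariant VoTs, and that every tier's budget ranges over the same interval. Let $I_t$ be the mass of ineligible users with $b\sigma v_{t,g}\ge\tau$. Then it is optimal to give every tier the point of the interval closest to
\[
B^*=\frac{\tau}{E}\sum_t\min\{E,(\hat x-I_t)^+\}.
\]
\end{proposition}

The reason is that all eligible users rank the periods in the same way, so one budget brings every period as close to $\hat x$ as credits can. Appendix~\ref{pf:invariant} contains the proof.

\section{Optimality of Dense Sampling}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:upper} cannot be lowered. We use SETH~\cite{IP} through its consequence that, for every $\gamma>0$, satisfiability of CNF formulas with $\nu$ variables and $M$ clauses cannot be decided in time $2^{(1-\gamma)\nu}\poly(\nu,M)$.

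\begin{theorem}[Lower Bound for Scheme Design]\label{thm:lower}
Fix a highway satisfying~\eqref{eq:highway} and constants $\gamma,\eta\in(0,1)$. Each of the following $k$-parameter design problems is NP-hard. Under SETH, none has an algorithm that finds an $\eps$-optimal scheme in time $\eps^{-(k-\gamma)}\poly(N,\log(1/\eps))$.
\begin{enumerate}[label=(\alph*),nosep]
\item For any $k\ge1$: choose the budgets of $k$ tiers in $[\frac12,1]$, with the toll equal to $1$ in every period.
\item For $k=1$: choose a flat toll in $[1,2]$, with a single tier whose budget is $1$.
\item For $k=2$: choose the budget of a single tier and a toll common to all periods but one, with the remaining toll fixed.
\end{enumerate}
In (a) and (b), this holds even if all eligible VoTs lie in $[1,1+\eta]$.
\end{theorem}

With $\eta=0$, problem (a) is solved by Proposition~\ref{prop:invariant}. Theorem~\ref{thm:lower} follows from one construction. Under a flat toll $\tau$, call $q_j=B_j/\tau$ the \emph{quota} of tier $j$.

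\begin{theorem}[Encoding a Formula in the Travel Time]\label{thm:encode}
Fix a highway satisfying~\eqref{eq:highway}, an integer $k\ge1$, and $\eta,\lambda\in(0,1)$. Given a CNF formula with $kn$ variables and $M$ clauses, one can construct in polynomial time a population with $k$ tiers, $T=O(n^2)$ periods, and eligible VoTs in $[1,1+\eta]$, together with rationals $F$ and $\Gamma\ge2^{-n}/\poly(n,M)$, such that for every flat toll in $[1,4]$:
\begin{enumerate}[label=(\roman*),nosep]
\item if the formula is unsatisfiable, then $f\ge F+\Gamma$ for all $q\in[\frac12,1]^k$;
\item if it is satisfiable, then every cube of side $\lambda$ in $[\frac12,1]^k$ contains a point $q$ with $f\le F$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In (a) and (b), the feasible quotas form $[\frac12,1]^k$. Find an $\eps$-optimal scheme for $\eps=\Gamma/3$ and evaluate it to within $\Gamma/4$. This takes polynomial additional time by Lemma~\ref{lem:compute}, as $f$ is Lipschitz and only polynomially many digits of the scheme matter. By Theorem~\ref{thm:encode}, the result decides satisfiability, which proves NP-hardness. The stated running time would decide formulas with $\nu=kn$ variables in time $2^{(1-\gamma/k)\nu}\poly(\nu,M)$, contradicting SETH.

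For (c), take the population with two tiers and give both the same budget $B\in[2.7,3]$. Let the toll be $\tau\in[3,3.2]$, and add one period with toll $1$. In that period, give the first tier VoT $\sigma/10$, the second tier VoT $5$, and ineligible users VoT $1/(2b)$. The construction below has eligible mass less than $\bar x/2$ and all slacks in $[\sigma/2,2\sigma]$. So every eligible user's best bang-per-buck in the old periods lies in $[\sigma/8,2\sigma]$. Consequently, there is an equilibrium in which exactly the second tier takes the express lane in the new period, and the old periods are used as before with quotas
\[
q_1=B/\tau,\qquad q_2=(B-1)/\tau .
\]
These pairs form a fixed subset of $[\frac12,1]^2$ with nonempty interior, which contains a square of some side $\lambda$. The new period adds a constant to total travel time, so the preceding argument applies with gap $\Gamma T/(T+1)$.
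\end{proof}

The proof of Theorem~\ref{thm:encode} must overcome two obstacles. First, all slacks fall as budgets grow, so no flow can oscillate. We let the slacks fall together and make their \emph{ratios} oscillate (Section~\ref{sub:osc}). Second, any overall curvature of $f$ would confine the search to a small region. We cancel this curvature up to an exponentially small error (Section~\ref{sub:flat}). Each clause can then be represented by one small group of users (Section~\ref{sub:clauses}).

For the rest of the paper, $O(\cdot)$ hides constants that depend only on $k$, $\eta$, $\lambda$, and the highway. Let $r_0$ be an integer constant, chosen in Section~\ref{sub:clauses} from $k$ and $\lambda$, and set
\[
R=r_0+n-1,\qquad W=C_0(M+n^2),\qquad m=W^{-6},\qquad \delta=W^{-7},\qquad c_i=\delta2^{-i}.
\]
The integer $C_0$ is chosen last and is large relative to all hidden constants.

\subsection{Oscillating Slack Ratios}\label{sub:osc}

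Our basic component is a group that prefers period $t$ but moves traffic to period $u$ once the slack of $u$ is large enough. We describe systems of such groups abstractly, with $p_t$ standing for $s_t/\sigma$.

\begin{definition}[Link Network]
A link network has a set of periods, an \emph{anchor} $Z_t$ for each period, and directed \emph{links} $t\to u$, each with a ratio $\rho>0$. A \emph{state} consists of values $p_t>0$ and a transfer $\varphi\ge0$ on each link. Each link must satisfy $p_u\le\rho p_t$, with equality if its transfer is positive, and each period must satisfy
\[
p_t=Z_t+\sum_{\text{links leaving }t}\varphi-\sum_{\text{links entering }t}\varphi .
\]
\end{definition}

Define triangle waves on $[0,1]$ by $w_0(\theta)=\theta$ and $w_{r+1}=1-|2w_r-1|$. Thus $w_r$ alternates between $0$ and $1$ at the multiples of $2^{-r}$ and is affine between them.

\begin{lemma}[Oscillator]\label{lem:osc}
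Let $0\le r\le R$ and $|\mu|\le W^{-4}c_r$. There is a link network on $4(r+1)$ periods, with anchors affine in $\theta$, that has for each $\theta\in[0,1]$ a state whose values $P_t$ satisfy the following, where $w=w_r(\theta)$.
\begin{enumerate}[label=(\roman*),nosep]
\item Values, anchors, and link ratios are $1+O(W^{-2})$. Transfers and the slopes of the anchors are $O(n\delta)$. At most four links leave any period.
\item $\sum_tP_t$ does not depend on $\theta$.
\item $\sum_tP_t^2=S_r+\mu w-\kappa w(1-w)$, where $S_r=O(n)$ depends on neither $\theta$ nor $\mu$, and $0\le\kappa=O(nc_r^2)$ does not depend on $\theta$.
\item Two \emph{output} periods have values $o^{\pm}\bigl(1\pm(2w-1)\tanh c_r\bigr)$, for constants $o^\pm=1+O(W^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof (Sketch)]
Stage $i$ of the network holds values proportional to $e^{\pm u_i}$, where $u_i=c_i(2w_i-1)$. Four crossing links pass the minimum and maximum of $e^{u_i}$ and $e^{-u_i}$ to the next stage, which doubles the frequency. The constants of proportionality make both the sum and the sum of squares telescope. The first of these identities then forces the anchors to be affine. Appendix~\ref{pf:osc} gives the full proof.
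\end{proof}

Each doubling of the frequency costs only a factor of two in the amplitude $c_r$. This is the source of the exact exponent.

\subsection{Flattening the Travel Time}\label{sub:flat}

For $q\in[\frac12,1]^k$, let $\omega_j=2q_j-1$, let $\bar\omega$ be the mean of the $\omega_j$, and put
\begin{equation}\label{eq:coords}
z=1-m\bar\omega,\qquad \theta_1=\frac{\bar\omega}{2z},\qquad \theta_j=\frac{\omega_j}{2z}\quad(j\ge2).
\end{equation}
Then $\theta\in[0,1]^k$, and $z$ and all $z\theta_j$ are affine in $q$. The factor $z$ describes the common decline of the slacks. If $s_t=\sigma p_t$, then
\begin{equation}\label{eq:f}
f=C(\hat x)+\frac{b\sigma^2}{T}\sum_t(p_t-1)^2 .
\end{equation}
The next lemma combines oscillators so that this sum is nearly constant.

\begin{lemma}[A Network with Nearly Constant Travel Time]\label{lem:flat}
There is a link network on $T=O(n^2)$ periods, with anchors $Z_t(q)$ affine in $q$, that has for each $q\in[\frac12,1]^k$ a state whose values $p_t$ satisfy the following.
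\begin{enumerate}[label=(\roman*),nosep]
\item Every derivative $\partial Z_t/\partial q_j$ lies in $[-3m/k,-m/k]$. Transfers are at most $m/(8k)$, link ratios are $1+O(W^{-2})$, and at most four links leave any period.
\item Two periods meet no link: a \emph{penalty} period of value $(1-1/W)z$ and a \emph{balancing} period of value $1+O(1/W)$. All other values are $1+O(W^{-2})$.
\item For each $j\le k$ and $r\le R$, two output periods have values $o^\pm_{j,r}\,z\bigl(1\pm(2w_r(\theta_j)-1)\tanh c_r\bigr)$, for constants $o^\pm_{j,r}=1+O(W^{-2})$.
\item $\sum_t(p_t-1)^2$ is within $O(n^2m^24^{-R})$ of a number independent of $q$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{pf:flat}, chooses the coefficient $\mu$ of each oscillator to cancel the curvature left by those of lower frequency.

\subsection{From Networks and Clauses to Users}\label{sub:clauses}

\begin{proof}[Proof of Theorem~\ref{thm:encode}]
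We build a population with real data from the network of Lemma~\ref{lem:flat} and round it at the end. Index the variables by pairs $(j,r)$ with $1\le j\le k$ and $r_0\le r\le R$. Associate the positive and negative literals of $(j,r)$ with its $+$ and $-$ output periods.

\emph{Population.} Let $V=1+\eta/2$. Every eligible VoT not listed below equals $1$.
\begin{itemize}
\item Each link $t\to u$ of ratio $\rho$ has a tier-1 group of mass $\sigma m/(4k)$, with VoT $V\rho$ in $t$ and $V$ in $u$. Its \emph{home} is $t$.
\item Each period $t$ has, in each tier $j$, a group with home $t$ and VoT $V$ there. Its mass brings the total tier-$j$ mass with home $t$ to $-\sigma\,\partial Z_t/\partial q_j$. This mass is nonnegative by Lemma~\ref{lem:flat}(i).
\item Each clause has a tier-1 group of mass $\sigma h$, where $h=c_R/W$. Its VoT is $V/o^\pm_{j,r}$ in the output period of each of its literals, and $V(1+c_R/4)/(1-1/W)$ in the penalty period.
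\item The remaining users are ineligible. In period $t$, a mass $\bar x-\sigma Z_t(0)$ of them has VoT $10/(b\sigma)$, and the rest have VoT $1/(2b\sigma)$.
\end{itemize}
The eligible mass is $O(Tm+Mh)=O(1/W)$, and $\bar x-\sigma Z_t(0)=\hat x+O(1/W)$ with $0<\hat x<1$. So there are enough ineligible users, and $T+1$ groups of them suffice if the high-VoT sets are nested. All listed eligible VoTs are $V+O(1/W)$ and thus lie in $[1,1+\eta]$.

Whenever all slacks are $\sigma(1+O(1/W))$, best responses are simple. An ineligible user takes the express lane exactly when its VoT is high. An eligible user has quota at most one and spends all of it on periods maximizing $v_{t,g}s_t$. These are among the periods listed for that user.

\emph{Equilibrium without the clauses.} Temporarily set the budgets of the clause groups to zero. Let all other eligible groups spend their quotas at home, except that each link group moves flow $\sigma\varphi$ along its link. This is feasible because $\varphi\le m/(8k)$ and $q_1\ge\frac12$. Before these moves, the flow in period $t$ is
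\[
\bar x-\sigma Z_t(0)-\sigma\sum_jq_j\frac{\partial Z_t}{\partial q_j}=\bar x-\sigma Z_t(q).
\]
After them, the slack is therefore $\sigma p_t$. The link conditions say that every link group is best responding, so this is an equilibrium.

\emph{Effect of the clauses.} Restore the clause budgets and write the new equilibrium slacks as $\sigma(p_t-\iota_t)$. Lemma~\ref{lem:compare}, applied in both directions, gives
\begin{equation}\label{eq:iota}
\iota_t\ge0,\qquad \sum_t\iota_t\le Mh\le c_R/C_0 .
\end{equation}
The description of best responses still applies. Hence $\iota_t=0$ in the balancing period, and $\iota_t=hY$ in the penalty period, where $Y\le M$ is the sum of the clause groups' fractions $y_{t,g}$ there. The sum in~\eqref{eq:f} increases by
\[
\sum_t\iota_t\bigl(2(1-p_t)+\iota_t\bigr)=\frac{2h}{W}\,Y+O(MhW^{-2}),
\]
by Lemma~\ref{lem:flat}(ii). Since $h/W=W^{-9}2^{-R}$, the error in Lemma~\ref{lem:flat}(iv) is $O(n^2W^{-3})\,h/W$. For large $C_0$ there is thus a number $F_0$, independent of $q$ and the toll, with
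\begin{equation}\label{eq:signal}
|f-F_0-\Gamma_0Y|\le\Gamma_0/20,\qquad \Gamma_0=\frac{2b\sigma^2h}{TW}.
\end{equation}
For a clause group, the quantity $v_{t,g}s_t/(V\sigma z)$ equals
\begin{equation}\label{eq:choice}
1+c_R/4\ \text{ in the penalty period},\qquad
1\pm(2w_r(\theta_j)-1)\tanh c_r\ \text{ in a literal period},
\end{equation}
up to errors $O(c_R/C_0)$, by~\eqref{eq:iota}. Let $q$ encode the assignment in which $(j,r)$ is true exactly when $w_r(\theta_j)>\frac12$.

\emph{Unsatisfiable formulas.} For every $q$, the encoded assignment falsifies some clause. All literal terms in~\eqref{eq:choice} are at most $1$ for that clause, so its group spends its whole quota in the penalty period. Hence $Y\ge q_1\ge\frac12$.

\emph{Satisfiable formulas.} The map~\eqref{eq:coords} has the inverse
\[
z=\frac1{1+2m\theta_1},\qquad \omega_j=2z\theta_j\quad(j\ge2),\qquad \omega_1=2z\Bigl(k\theta_1-\sum_{j\ge2}\theta_j\Bigr),
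\]
whose Lipschitz constant on $[0,1]^k$ is bounded in terms of $k$. Choose $r_0$ so that moving each $\theta_j$ by at most $2^{-r_0}$ moves each $q_j$ by at most $\lambda/2$. Given a cube, take for each $j$ a dyadic interval of length $2^{-r_0}$ containing the coordinate $\theta_j$ of its center. Split it into $2^n$ intervals of length $2^{-R-1}$. The sign of $2w_r-1$ is opposite on the two halves of any dyadic interval of length $2^{-r}$. So the $2^n$ midpoints encode all assignments to $(j,r_0),\dots,(j,R)$.

Pick midpoints that encode a satisfying assignment. The corresponding $q$ lies in the cube. Each midpoint is at distance at least $2^{-R-2}$ from the zeros of $2w_r-1$, whose slopes are $\pm2^{r+1}$. Therefore
\[
|2w_r(\theta_j)-1|\tanh c_r\ge2^{r-R-1}\cdot0.9\,c_r=0.45\,c_R .
\]
By~\eqref{eq:choice}, every clause group strictly prefers the period of a true literal to the penalty period. Hence $Y=0$.

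\emph{Rounding.} All masses and VoTs, and $F_0$, are given by explicit formulas in arithmetic operations, exponentials, and square roots, and can be computed to polynomially many bits in polynomial time. Round the masses, preserving their sum, and round the VoTs. By Lemmas~\ref{lem:compare} and~\ref{lem:compute}, polynomially many bits ensure that $f$ changes by at most $\Gamma_0/20$ under every scheme. By~\eqref{eq:signal}, the two cases now give $f\ge F_0+0.4\,\Gamma_0$ and $f\le F_0+0.1\,\Gamma_0$. Take $\Gamma=\Gamma_0/4$ and a rational $F\in[F_0+0.1\,\Gamma_0,F_0+0.15\,\Gamma_0]$.
\end{proof}

\subsection{Policy Implications}

The results show how much rests on the assumption of time-invariant eligible VoTs. In the setting of Proposition~\ref{prop:invariant}, income tiers cannot reduce average travel time, and the best budget needs no search. Without that assumption, and under SETH, each tier multiplies the worst-case cost of design by essentially $1/\eps$. This is a statement about high accuracy on specially built populations with a small eligible share. For few parameters and moderate accuracy, Theorem~\ref{thm:upper} shows that dense sampling remains efficient.

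\section{Conclusion and Future Work}\label{sec:conc}

For average travel time on affine highways satisfying~\eqref{eq:highway}, we showed that $k$ is the optimal exponent for CBCP design with $k$ parameters and time-varying VoTs, assuming SETH. Monotone flows and a convex objective do not lower it.

Two questions remain. If there is one tier, the toll is flat in \emph{every} period, and both the toll and the budget are free, our results place the exponent only between one and two. The lower bound follows from Theorem~\ref{thm:encode} with $\tau\in[1,1.2]$ and $B\in[0.6,1]$. Our construction then depends only on $B/\tau$, and Theorem~\ref{thm:lower}(c) needs one period with a fixed toll to reach two. It would also be useful to determine the exponent for nonlinear travel times and for the weighted welfare objectives of~\cite{JLBP}.

\appendix
\section{Proofs}\label{apdx}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{pf:compare}

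Let $J=\{t:\pi'_t>\pi_t\}$. We claim that every common eligible group satisfies
\begin{equation}\label{eq:spend}
\sum_{t\in J}(\tau_ty_{t,g}-\tau'_ty'_{t,g})\le(B_g-B'_g)^++\|\tau-\tau'\|_1 .
\end{equation}
This is clear if $y'_{t,g}\ge y_{t,g}$ on $J$. Otherwise $y'_{t,g}<y_{t,g}$ for some $t\in J$. As $\pi'_t>0$, the budget $B'_g$ is exhausted. If $y'_{u,g}>y_{u,g}$ for some $u\notin J$, then~\eqref{eq:bpb} gives
\[
v_{t,g}\pi_t\ge v_{u,g}\pi_u\ge v_{u,g}\pi'_u\ge v_{t,g}\pi'_t,
\]
contradicting $t\in J$. So spending outside $J$ rises by at most $\|\tau-\tau'\|_1$, while total spending falls by at most $B_g-B'_g$. This proves~\eqref{eq:spend}.

For a common ineligible group and $t\in J$, $y_{t,g}>0$ implies $bv_{t,g}\pi'_t>bv_{t,g}\pi_t\ge1$, and so $y'_{t,g}=1$. Thus~\eqref{eq:spend} holds without the budget term. The remaining users spend at most $4TD$ in total. Summing over users,
\[
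\sum_{t\in J}(\tau_tx_t-\tau'_tx'_t)\le\sum_gd_g(B_g-B'_g)^++\|\tau-\tau'\|_1+4TD .
\]
Finally, $\tau_tx_t=\tau_t\bar x-\tau_t^2\pi_t$, with $\bar x,\pi_t\in[0,1]$ and $\tau_t+\tau_t'\le8$. Hence
$\tau_tx_t-\tau'_tx'_t\ge(\tau'_t)^2(\pi'_t-\pi_t)-9|\tau_t-\tau'_t|$, and the inequality follows. If $\tau=\tau'$, $D=0$, and $B\le B'$, it gives $x'\ge x$, which proves monotonicity and uniqueness. \qed

\subsection{Proof of Lemma~\ref{lem:compute}}\label{pf:compute}

Let $\tilde B_g=\min\{B_g,\|\tau\|_1\}$. Suppose first that $\sum_gd_g\tilde B_g\ge\bar x\|\tau\|_1$, summing over eligible groups. Then these groups can afford time-invariant fractions that give $x_t=\bar x$ in every period. This is an equilibrium for all VoTs, so both claims hold.

Otherwise, all equilibrium slacks are positive. Indeed, if $s_t=0$, then only eligible users take the express lane in period $t$. By~\eqref{eq:bpb}, they all take it in any period $u$ with $s_u>0$, which would give $x_u\ge\bar x$. So all slacks would vanish, and eligible users would spend $\bar x\|\tau\|_1$, which they cannot afford. It follows that each eligible group spends exactly $\tilde B_g$.

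Let $\Omega$ be the polytope of profiles with these spending levels and with $x_t\le\bar x$ for all $t$. On $\Omega$, define the concave function
\[
\Phi(y)=\sum_t\tau_t\Bigl[\sum_gd_gy_{t,g}\log\frac{bv_{t,g}}{\tau_t}+\int_0^{x_t}\log(\bar x-\xi)\,d\xi\Bigr].
\]
At an equilibrium $y^*$, its partial derivatives are $d_g\tau_t\log(bv_{t,g}\pi_t)$. Each group has a threshold $\chi_g>0$ such that $y^*_{t,g}=1$ if $bv_{t,g}\pi_t>\chi_g$ and $y^*_{t,g}=0$ if $bv_{t,g}\pi_t<\chi_g$. For eligible groups this follows from~\eqref{eq:bpb}, and for ineligible groups $\chi_g=1$. Thus, for every $y\in\Omega$,
\[
\sum_t\tau_t(y_{t,g}-y^*_{t,g})\log(bv_{t,g}\pi_t)\le\log\chi_g\sum_t\tau_t(y_{t,g}-y^*_{t,g})=0 .
\]
Each integral has second derivative at most $-1$ in $x_t$, and $\tau_t\ge1$. Therefore
\begin{equation}\label{eq:strong}
\Phi(y)\le\Phi(y^*)-\tfrac12\|x-x^*\|_2^2\qquad\text{for all }y\in\Omega .
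\end{equation}
The function $\Phi$ is a sum of linear and entropy terms on an explicit rational polytope. The ellipsoid method~\cite{GLS} maximizes it to within $\eps^2/2$ in time $\poly(N,\log(1/\eps))$, and~\eqref{eq:strong} gives the first claim. Perturbing the VoTs leaves $\Omega$ unchanged and changes $\Phi$ by at most $4T\zeta$. The new equilibrium is then within $8T\zeta$ of maximizing the old $\Phi$, and~\eqref{eq:strong} gives the second claim. \qed

\subsection{Proof of Proposition~\ref{prop:invariant}}\label{pf:invariant}

Let $X_t(a)$ be the express lane flow in period $t$ when the eligible flow is $a$ and ineligible users best respond. Ineligible demand is nonincreasing in the flow, so $X_t$ is well defined and nondecreasing. Under any budgets, $x_t\in[X_t(0),X_t(E)]$.

Put $a_t=\min\{E,(\hat x-I_t)^+\}$. If $0\le\hat x-I_t\le E$, then $X_t(a_t)=\hat x$. If $\hat x-I_t<0$, then $a_t=0$ and $X_t(0)\ge\hat x$. If $\hat x-I_t>E$, then $a_t=E$ and $X_t(E)\le\hat x$. So $X_t(a_t)$ is the point of $[X_t(0),X_t(E)]$ closest to $\hat x$.

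Let every eligible group choose $y_{t,g}=a_t/E$. It then spends $B^*$, fully uses the periods with slack above $\sigma$, and avoids those with slack below $\sigma$. This is a best response for a time-invariant VoT. Hence the common budget $B^*$ induces the flows $X_t(a_t)$ and is optimal among all budget vectors.

If $B^*$ exceeds the upper end $\bar B$ of the interval, Lemma~\ref{lem:compare} gives
$X_t(0)\le x_t(B)\le x_t(\bar B,\dots,\bar B)\le X_t(a_t)$ for every feasible $B$. Since $C$ is nonincreasing on $[X_t(0),X_t(a_t)]$, the common budget $\bar B$ is optimal. The case in which $B^*$ lies below the interval is symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}\label{pf:osc}

Call the multiples of $2^{-r}$ in $[0,1]$ \emph{breakpoints}, and the intervals between consecutive ones \emph{pieces}. For $0\le i\le r$, let $u_i=c_i(2w_i(\theta)-1)\in[-c_i,c_i]$, so that
\begin{equation}\label{eq:fold}
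u_{i+1}=c_{i+1}-|u_i|.
\end{equation}
At breakpoints, $u_r=\pm c_r$. Across a piece, each $u_i$ changes by $\pm2c_r$, and for $i<r$ it has no zero in the interior. We define a state at each breakpoint and then interpolate.

\paragraph{Values:} For $0\le i\le r$ and each sign, let
\[
A_i^\pm=i+1-ie^{\mp c_i},\qquad
Q_i^\pm=(1+W^{-4})\bigl(i+1-ie^{\mp2c_i}\bigr)\pm\mathbf 1_{i=r}\,\frac{\mu\,e^{\pm2c_r}}{4\sinh4c_r}.
\]
We have $ic_i\le\delta$, and the last term is at most $W^{-4}/8$ in absolute value. So $A_i^\pm=1+O(\delta)$ and $0<Q_i^\pm-(A_i^\pm)^2<2W^{-4}$. The \emph{node} $(i,\pm)$ consists of two periods, with values $ae^{\pm u_i}$ and $a'e^{\pm u_i}$ at breakpoints. Here, dropping the indices of the node,
\[
a=A+\sqrt{Q-A^2},\qquad a'=A-\sqrt{Q-A^2}.
\]
Both are $1+O(W^{-2})$. Their sum is $2A$, and their squares sum to $2Q$.

By~\eqref{eq:fold}, $\cosh(u_i-c_i)=\cosh u_{i-1}$ for $i\ge1$. The four values of stage $i$ therefore sum to $4[(i+1)\cosh u_i-i\cosh u_{i-1}]$, where the second term is absent for $i=0$. The squares telescope in the same way. At every breakpoint,
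\begin{align}
\sum_tP_t&=4(r+1)\cosh c_r=:\Sigma_r,\label{eq:sum}\\
\sum_tP_t^2&=4(1+W^{-4})(r+1)\cosh2c_r+\mu\,\frac{\sinh(2c_r+2u_r)}{\sinh4c_r}=S_r+\mu w,\label{eq:squares}
\end{align}
where $S_r$ denotes the first term.

\paragraph{Links:} Join the two periods of each node by links in both directions that fix the ratio of their values. For $i<r$, add four links between first periods of nodes, with ratios chosen to express the following inequalities:
\[
(i,\pm)\to(i+1,+):\ \ e^{u_{i+1}}\le e^{c_{i+1}}e^{\pm u_i},\qquad
(i+1,-)\to(i,\pm):\ \ e^{\pm u_i}\le e^{c_{i+1}}e^{-u_{i+1}}.
\]
These hold by~\eqref{eq:fold}. All ratios are $1+O(W^{-2})$, and at most four links leave a period. Define the \emph{partner} of $(i,\pm)$ to be $(i+1,\mp)$ if $u_i\ge0$ and $(i+1,\pm)$ if $u_i\le0$. Either pairing may be used when $u_i=0$. The link between a node and its partner holds with equality.

\paragraph{Transfers and Anchors:} Set $G^\pm_{r+1}=0$. For $i=r,\dots,0$ and $|u|\le c_i$, define
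\[
H_i^\pm(u)=2A_i^\pm e^{\pm u}+
\begin{cases}G_{i+1}^\mp(c_{i+1}-u),&u\ge0,\\ G_{i+1}^\pm(c_{i+1}+u),&u\le0,\end{cases}
\qquad G_i^\pm(u)=H_i^\pm(u)-H_i^\pm(c_i).
\]
The two cases agree at $u=0$ because $G_{i+1}^\pm(c_{i+1})=0$. By backward induction, $H_i^+$ is increasing, $H_i^-$ is decreasing, and both are $3(r+1-i)$-Lipschitz. Hence $G_i^+\le0\le G_i^-$, and both are $O(n\delta)$.

For $i\ge1$, put the transfer $-G_i^+(u_i)$ on the partner link entering $(i,+)$ from stage $i-1$. Put the transfer $G_i^-(u_i)$ on the partner link from $(i,-)$ to stage $i-1$. The other links between stages carry nothing. Give node $(i,\pm)$ the total anchor $H_i^\pm(c_i)$ if $i\ge1$, and $H_0^\pm(u_0)$ if $i=0$. The definition of $H_i^\pm$ is then exactly the balance equation summed over the two periods of that node.

Within a node, give the second period the anchor $a'$ and the first period the remainder. The second period needs a net transfer of $a'(e^{\pm u_i}-1)=O(\delta)$, which one of the two internal links carries. We have now defined a state at each breakpoint. Only two anchors, both in stage $0$, depend on $\theta$.

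\paragraph{The Anchors Are Affine:} On a given piece, one choice of partners is valid at both endpoints. It splits the nodes into two chains, starting at $(0,+)$ and $(0,-)$. Across the piece, all values in the first chain are multiplied by $e^{2c_r}$, and all values in the second by $e^{-2c_r}$. Let $U$ be the total value of the first chain at the left endpoint. By~\eqref{eq:sum},
\[
e^{2c_r}U+e^{-2c_r}(\Sigma_r-U)=\Sigma_r,\qquad\text{so}\qquad U=\frac{\Sigma_r}{1+e^{2c_r}}.
\]
The first chain thus gains $\Sigma_r\tanh c_r$ on every piece, and the second loses that amount. No transfer passes between the chains, so each chain's total value equals its total anchor. The two varying anchors therefore change by $\pm\Sigma_r\tanh c_r$ on every piece. At the breakpoints, they agree with affine functions of slope $\pm2^r\Sigma_r\tanh c_r=O(n\delta)$.

\paragraph{Interpolation:} Interpolate values and transfers linearly on each piece. The balance equations and link inequalities are linear, so they continue to hold. A link with a positive transfer holds with equality at both endpoints, and hence throughout the piece. We obtain a state for every $\theta$, and (i) and (ii) follow.

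Let $P$ and $P'$ be the value vectors at the endpoints where $w=0$ and $w=1$. Every ratio $P'_t/P_t$ is $e^{\pm2c_r}$, so~\eqref{eq:squares} gives
\[
\kappa:=\|P-P'\|_2^2=\Bigl(1-\frac1{\cosh2c_r}\Bigr)\bigl(\|P\|_2^2+\|P'\|_2^2\bigr)
=\Bigl(1-\frac1{\cosh2c_r}\Bigr)(2S_r+\mu).
\]
This is $O(nc_r^2)$ and is the same on every piece. Now (iii) follows from
\[
\|(1-w)P+wP'\|_2^2=(1-w)\|P\|_2^2+w\|P'\|_2^2-\kappa w(1-w).
\]
Finally, the first period of $(r,\pm)$ has value
$a[(1-w)e^{\mp c_r}+we^{\pm c_r}]=a\cosh c_r\,\bigl(1\pm(2w-1)\tanh c_r\bigr)$, which proves (iv). \qed

\subsection{Proof of Lemma~\ref{lem:flat}}\label{pf:flat}

Take disjoint oscillators, one for each $j\le k$ and $0\le r\le R$, with input $\theta_j$. They have $T_0=O(n^2)$ periods in total. Set
\[
S=k\sum_{r=0}^RS_r,\qquad K=S+(1-1/W)^2+1=O(n^2).
\]

\paragraph{Choice of Coefficients:} Fix $j$. Let $\Lambda=4Km^2$ if $j=1$, and $\Lambda=0$ otherwise. Writing $\kappa_r$ for the constant that Lemma~\ref{lem:osc} gives for the coefficient $\mu_r$, define successively
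\[
\mu_0=-\Lambda,\qquad L_0=\Lambda+\kappa_0,\qquad \mu_{r+1}=L_r/4,\qquad L_{r+1}=L_r/4+\kappa_{r+1}.
\]
Inductively, $4^rL_r=\Lambda+\sum_{i\le r}4^i\kappa_i=O(n^2m^2)$. So $|\mu_r|=O(n^2W^{-12}4^{-r})\le W^{-4}c_r$, and the lemma applies at every step. The definition of $w_{r+1}$ gives
\[
w_r(1-w_r)=\tfrac14w_{r+1}+\tfrac14w_{r+1}(1-w_{r+1}).
\]
With all waves evaluated at $\theta_j$, induction on $r$ now yields
\[
\Lambda\theta_j^2+\sum_{i=0}^r\bigl[\mu_iw_i-\kappa_iw_i(1-w_i)\bigr]=-L_r\,w_r(1-w_r).
\]
Taking $r=R$ and summing over $j$, the values of all the oscillators satisfy
\begin{equation}\label{eq:moments}
\sum_tP_t=\Sigma,\qquad \sum_tP_t^2=S-4Km^2\theta_1^2+O(n^2m^24^{-R}),
\end{equation}
where $\Sigma$ is constant. Evaluating at $\theta=0$ gives $S-\Sigma=\sum_tP_t(P_t-1)=O(n^2W^{-2})=O(1/W)$.

\paragraph{The Network:} Multiply all anchors, values, and transfers by $z$. The result is again a state, and the new anchors are affine in $q$ because $z$ and the $z\theta_j$ are. Add the penalty period, with anchor $(1-1/W)z$, and the balancing period, with anchor $z+\beta$, where
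\[
\beta=\frac1W\Bigl(1-\frac1W\Bigr)-(S-\Sigma)=O(1/W).
\]
Since $\partial z/\partial q_j=-2m/k$, every anchor has partial derivatives $-(2m/k)(1+O(1/W))+O(n\delta)$. As $n\delta\le m/C_0$, properties (i)--(iii) follow from Lemma~\ref{lem:osc}.

For (iv), note that $2mz\theta_1=1-z$. By~\eqref{eq:moments}, the sum $\sum_t(p_t-1)^2$ is within $O(n^2m^24^{-R})$ of
\[
Sz^2-K(1-z)^2-2\Sigma z+T_0+\bigl((1-1/W)z-1\bigr)^2+(z+\beta-1)^2 .
\]
The coefficient of $z^2$ vanishes by the choice of $K$. The derivative at $z=1$ vanishes by the choice of $\beta$. The polynomial is therefore constant. \qed

\end{document}
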